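# Which Hessians Can a Transformer Have? Hidden Identities of the Loss and How Context Removes Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a self-attention layer is known as a function of the data. We ask the converse question: *which Hessians, and which higher derivatives, can be produced by some dataset?* **(a)** For a single layer, the symmetry of the attention moments forces the loss to solve John's ultrahyperbolic equations in the query-key matrix. Conversely, every solution is a limit of losses, up to constants. **(b)** For a head followed by further attention, we determine all data-independent identities, of every order and at every context length $L$, at almost all weights. Its Hessian block is arbitrary once $L\ge4$. In width $d$, a head of dimension $k\le d/2$ is unconstrained at all orders exactly when $L\ge2k$. **(c)** For $L>2d$, no identity remains among the weight matrices below the last two blocks. With generic weights and inputs held fixed, every Taylor polynomial is obtained by changing the labels. In contrast, each weight matrix of an MLP obeys John's equations at any depth.

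## 1 Introduction and Related Work

**From data to Hessian.** Ormaniec, Dangel and Singh (2025) computed the Hessian of a self-attention layer and expressed it through the first three moments of the attention distributions. These moments are symmetric tensors. As a result, certain entries of the Hessian agree on every dataset, although no symmetry of the network relates them.

**Aim.** We want to find all relations of this kind and to learn which of them survive in a deep Transformer. They separate what the architecture imposes on the landscape from what depends on the data.

**Prior work on data-independent identities.** ***(a)** Symmetries.* Kunin et al. (2021) derive gradient and Hessian identities from parameter symmetries. ***(b)** Completeness.* Marcotte, Gribonval and Peyré (2025) show that the gradients of one attention layer span everything its factorization allows, and so find all its conservation laws. Tran et al. (2026) and Nguyen and Montúfar (2026) treat several heads. Konda (2026) proves identifiability and computes Jacobian ranks for deep single-head attention. These results determine relations among *first* derivatives in the weights. They do not detect the identities below, which start at order two. To our knowledge, completeness has not been studied at any higher order.

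**Prior work on realizing landscapes.** Czarnecki et al. (2019) find any low-dimensional pattern in a slice of the loss, by enlarging the network and choosing its weights. We fix both the network and its weights, and vary entire weight matrices. Filom, Kording and Farhoodi (2020) study differential equations that networks satisfy in their *inputs*.

**Borrowed ideas.** The equations in Section 3 go back to John (1938). Our single-layer argument uses the duality between ridge functions and vanishing polynomials (Lin and Pinkus, 1993). Reading a network from its complex poles goes back to Fefferman (1994). We combine that idea with the transcendence theorem of Ax (1971).

**Goals and contributions.**

**(i)** We characterize the query-key landscapes and the functional Hessians of a single layer (Theorem 3.1).

**(ii)** We determine all identities of a query-key matrix at any depth (Theorem 4.1). This gives sharp thresholds in the context length (Corollaries 4.2 and 5.1).

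**(iii)** We show that long contexts remove all identities jointly across heads, MLPs and layers, below the last two blocks (Theorem 4.3).

## 2 Setup and Background

**Model.** A sequence $X\in\mathbb R^{L\times d}$ has rows $x_1,\dots,x_L$, written as column vectors, with $L,d\ge2$. A head maps $X$ to $AXV$, where
$$A=\operatorname{softmax}(XWX^\top)$$
is computed row-wise, with or without a causal mask. A block with $H$ heads applies
$$X\leftarrow X+\sum_{h=1}^H A^hXV^h,\qquad X\leftarrow X+\phi(XB)\,C .$$
Here $\phi(z)=z\,\sigma(z)$ is the SiLU activation and $\sigma$ is the logistic function. The MLP has any width, possibly zero. The Transformer $F$ is a composition of $D$ blocks, with loss
$$\mathcal L=\frac1N\sum_{n=1}^N\|F(X_n)-Y_n\|_{\mathrm F}^2 .$$
Its Hessian $\mathcal H$ is the sum of the outer-product Hessian, built from first derivatives of $F$, and the functional Hessian, which pairs residuals with second derivatives of $F$.

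**Weights and variables.** Each head has $W=W_QW_K^\top$ and $V=W_VW_O^\top$, with factors in $\mathbb R^{d\times k}$ and $1\le k\le d$. We write $\omega$ for the list of all factors and MLP matrices. "Almost every" refers to Lebesgue measure.

Let $\theta$ be a chosen sublist of the matrices $W,V,B,C$, with value $\theta_0$ at $\omega$. We differentiate in $\theta$ as an unconstrained variable in a Euclidean space $\Theta$, and freeze the other matrices. Statements about the factors follow by composition.

**Identities.** An *identity* at $\omega$ is a polynomial $p$ without constant term such that $p(\partial_\theta)\mathcal L(\theta_0)=0$ for every dataset of sequences of length $L$. Its coefficients may depend on $\omega$.

For a nonempty cone $\mathcal C\subset\Theta$, let $I(\mathcal C)$ be the ideal of polynomials vanishing on it. A function $f$ *solves* $\mathcal C$ if $p(\partial)f=0$ for all $p\in I(\mathcal C)$. Let $\mathcal P_m(\mathcal C)$ be the space of polynomial solutions of degree at most $m$ without constant term.

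**Definition 2.1. Realization.** The variables $\theta$ *realize* $\mathcal C$ at $\omega$ if the following holds for every $m\ge1$, every $N\ge\dim\mathcal P_m(\mathcal C)$ and almost all inputs $X_1,\dots,X_N$. As the labels vary, the degree-$m$ Taylor polynomial of
$$U\mapsto\mathcal L(\theta_0+U)-\mathcal L(\theta_0)$$
ranges over exactly $\mathcal P_m(\mathcal C)$.

In that case the identities are exactly $I(\mathcal C)$. The Taylor polynomials fill a linear space, so no further nonlinear relation or inequality constrains them either.

## 3 Exact Identities of a Single Self-Attention Layer

**Symmetric moments give a differential equation.** Consider $F(X)=AXV$. The formulas of Ormaniec et al. (Sections 3.2 and 4.2) write the $W$-block of the Hessian as a sum of terms $x_ix_i^\top\otimes\Sigma_i$. Each $\Sigma_i$ is built from the second and third attention moments, and is symmetric. Therefore
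$$\frac{\partial^2\mathcal L}{\partial W_{ab}\,\partial W_{ce}}=\frac{\partial^2\mathcal L}{\partial W_{ae}\,\partial W_{cb}}\qquad\text{for all }a,b,c,e. \tag{1}$$
These are John's equations. Writing $\mathcal R_r$ for the cone of matrices of rank at most $r$, they say that $\mathcal L$ solves $\mathcal R_1$.

**Theorem 3.1. Landscapes of a single layer.** *Let $F(X)=AXV$, with $V\ne0$ and $L\ge3$.*

1. *Fix $V$. A smooth function of $W\in\mathbb R^{d\times d}$ is a limit of functions $\mathcal L+\mathrm{const}$, with all derivatives and uniformly on compact sets, if and only if it satisfies (1).*
2. *Fix $(W,V)$. The functional Hessians are exactly the symmetric matrices whose $V$-block is zero, whose $W$-block satisfies (1), and whose mixed block satisfies $\mathcal H(W_{ab},V_{ce})=\mathcal H(W_{ac},V_{be})$.*
3. *Fix $V$. If two datasets give the same loss at every rank-one $W$, they give the same loss at every $W$.*

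By the third statement, heads of dimension one determine the landscape of heads of every dimension.

**Comparison with MLPs.** Equation (1) holds whenever each summand of the loss depends on $W$ through a single vector $W^\top x$. This covers every weight matrix of a smooth MLP, as well as the query-key matrices in the last block of a Transformer. In this respect, the last attention layer behaves like an MLP layer.

## 4 Exact Identities of Deep Transformers

### 4.1 Context Length Determines the Identities of an Inner Head

Call a head *inner* if it is not in the last block. Define
$$\mathcal C_L=\bigl\{P\in\mathbb R^{d\times d}:\ \operatorname{rank}P\le L-1,\quad \operatorname{rank}\,[\,P\ \ P^\top]\le L\bigr\}.$$
The first condition reflects the shift invariance of softmax. The second reflects that queries and keys come from the same $L$ tokens.

**Theorem 4.1. All identities of a query-key matrix.** *For almost every $\omega$, the matrix $W$ of each inner head realizes $\mathcal C_L$. If $L\ge3$, the matrix $W$ of each last-block head realizes $\mathcal R_1$.*

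For an inner head, the answer does not depend on the mask, the head dimension, or the number of blocks that follow.

**Corollary 4.2. All Hessians of an inner head.** *For almost every $\omega$, the $W$-block of the Hessian of an inner head ranges over the following symmetric matrices.*

| Context length | Possible blocks |
|---|---|
| $L=2$ | those satisfying (1) |
| $L=3$ | those whose antisymmetrization over all four indices is zero |
| $L\ge4$ | all |

*More generally, if $d\ge2m$, the derivatives of orders $1,\dots,m$ are unconstrained if and only if $L\ge2m$.*

The condition at $L=3$ is the analogue of the first Bianchi identity for curvature tensors.

### 4.2 Long Contexts Remove Every Identity

Theorem 4.1 leaves room for relations *between* different matrices, such as the mixed identity in Theorem 3.1. These also disappear.

**Theorem 4.3. Every Taylor polynomial occurs.** *Let $D\ge2$ and $Hk\ge d$. Assume $L\ge2d+1$, or $L\ge3d$ under a causal mask. Let $\theta$ consist of all matrices $W,V,B,C$ in blocks $1,\dots,D-2$ and all matrices $W$ in block $D-1$. For almost every $\omega$, the variables $\theta$ realize the whole space $\Theta$.*

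The usual choice $k=d/H$ satisfies the hypothesis. A context length of order $d$ is necessary, because $\det(\partial_W)$ is an identity when $L\le d$.

**Corollary 4.4. Every landscape occurs at small scale.** *Take $\omega$ as in Theorem 4.3, a smooth $f:\Theta\to\mathbb R$ with $f(0)=0$, an integer $r$ and $\eta>0$. For large $N$, almost all inputs and all sufficiently small $\delta>0$, there are labels for which $U\mapsto\mathcal L(\theta_0+\delta U)-\mathcal L(\theta_0)$ is within $\eta$ of $f$ in the $C^r$ norm on the unit ball.*

**Proof strategy.** By Ax's theorem, the exponentials inside the network are algebraically independent functions of the input. An identity therefore remains valid when the attention matrices are replaced by free variables. We can then set the last softmax denominator to zero. The highest pole shows that the leading part of the identity vanishes on a family of backpropagated gradients. Finally, we move the first and second attention moments independently to show that this family is as large as possible. Appendices C and D give the details.

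> An MLP layer obeys John's equations however deep the network is. One subsequent attention layer replaces them by constraints that weaken with the context length and eventually vanish.

## 5 Impact of Design Choices on the Identities

**Query-key parameterization.** A head of dimension $k$ explores only $\mathcal R_k$, so the identities of Theorem 4.1 may be invisible to it.

**Corollary 5.1. The threshold $L=2k$.** *Let $2k\le d$ and consider an inner head. For almost every $\omega$, the following are equivalent:*

- *$L\ge2k$;*
- *for every smooth $f$, each Taylor polynomial of $f(W_QW_K^\top)$ in $(W_Q,W_K)$ is that of a loss, up to a constant.*

**Remark 5.2. Normalization.** The results of Section 4 and Corollary 5.1 persist if each residual branch begins with $x\mapsto x/\sqrt{1+\tau\|x\|^2}$, for any fixed $\tau>0$. This is RMS normalization with a positive stabilizer, with its gain absorbed into the weights.

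**Remark 5.3. Perfectly fitted labels.** For inner heads in Theorem 4.1, and in Theorem 4.3, the outer-product Hessians already span the space of possible Hessians, for almost every $\omega$. Restricting to zero residuals therefore adds no linear identity for the Hessian.

## 6 Conclusion

**Summary.** The moment structure of self-attention implies differential equations for the loss. We found all of them for each query-key matrix. We also showed that, for long contexts, none remains below the last two blocks.

**Discussion.** In the setting of Theorem 4.3, relabelling can make generic weights a critical point in $\theta$ with any prescribed Hessian. Explanations of block heterogeneity or near block-diagonality in these layers must therefore use properties of the data, as the scaling analysis of Ormaniec et al. does.

**Limitations.** The results for deep networks are local in the weights. They allow arbitrary real embeddings and may need large datasets and labels. We do not classify joint identities involving the remaining matrices of the last two blocks. The smallest context length for the unmasked version of Theorem 4.3 lies between $d+1$ and $2d+1$, and we do not determine it.

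## Appendix A. Known Definitions and Properties

**(A1) Apolarity.** The pairing $p(\partial)f(0)$ is an inner product on real polynomials, under which different degrees are orthogonal. If $p$ is homogeneous of degree $m$, its pairing with $\langle P,\cdot\rangle^m$ is $m!\,p(P)$. Hence, in degree $m$, the orthogonal complement of $I(\mathcal C)$ is spanned by the powers $\langle P,\cdot\rangle^m$ with $P\in\mathcal C$. This complement consists exactly of the homogeneous solutions. In particular, every polynomial is a solution plus an element of $I(\mathcal C)$, without increase in degree.

**(A2) Subspaces.** If a smooth $f$ depends only on the orthogonal projection onto a linear subspace of $\mathcal C$, then $f$ solves $\mathcal C$. Indeed, $p(\partial)f$ depends only on the restriction of $p$ to that subspace.

**(A3) Rank one.** The $2\times2$ minors generate $I(\mathcal R_1)$.

**(A4) Ehrenpreis–Malgrange approximation** (Hörmander, 1990, §7.6). Every smooth solution on $\mathbb R^n$ of a constant-coefficient system $p_i(\partial)f=0$ is a $C^\infty$ limit of finite sums of exponential-polynomial solutions. If the $p_i$ are real and homogeneous, taking real parts and Taylor truncations shows that real polynomial solutions are dense.

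**(A5) Ax's theorem** (Ax, 1971). Let $u_1,\dots,u_r$ be power series in variables $X$, without constant terms and linearly independent over $\mathbb Q$. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ \ge\ r+\operatorname{rank}(\partial u/\partial X).$$

We also use that a nonzero real-analytic function on a Euclidean space vanishes only on a null set.

## Appendix B. A Single Layer

*Proof of Theorem 3.1.* Output row $i$ depends on $W$ through $W^\top x_i$. By (A2), its coordinates and its loss satisfy (1). This property passes to sums and limits.

**A family of outputs.** Let $\mathcal V$ be the $C^\infty$ closure of the span of all output coordinates, as functions of $(W,V)$. Take $L-1$ copies of the token $ta-b$, followed by $ta$. The last output row, paired with a vector $y$, is
$$\bigl(ta-b+\psi(t\,a^\top Wb)\,b\bigr)^\top Vy,\qquad \psi(s)=\frac{e^s}{L-1+e^s}.$$
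Setting $t=0$ shows that $\mathcal V$ contains all linear functions of $V$. It therefore contains $\psi(t\,a^\top Wb)\,b^\top Vy$, together with its derivatives in $t$.

No derivative of $\psi$ vanishes at $0$. To see this, put $u=e^s/(L-1)$. For $m\ge1$ we have $\psi^{(m)}=uR_m(u)/(1+u)^{m+1}$, where
$$R_1=1,\qquad R_{m+1}=(1-mu)R_m+u(1+u)R_m'.$$
By induction, $R_m$ has degree $m-1$, integer coefficients, constant term $1$ and leading coefficient $\pm1$. Its only possible rational roots are $\pm1$, so $R_m(1/(L-1))\neq0$. Consequently,
$$(a^\top Wb)^m\,b^\top Vy\in\mathcal V\qquad\text{for all }m\ge0\text{ and all }a,b,y. \tag{2}$$

**Part 1.** Fix $V\ne0$. Vectors $b$ with $V^\top b\ne0$ are dense. By (2), (A1), (A3) and (A4), every solution of (1) is a limit of functions $-2\sum_{n\le N_0}\langle Y_n,F(X_n)\rangle$. Use the labels $NY_n$ and append $N-N_0$ zero sequences. The loss becomes
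$$\mathrm{const}-2\sum_{n\le N_0}\langle Y_n,F(X_n)\rangle+\frac1N\sum_{n\le N_0}\|F(X_n)\|_{\mathrm F}^2 .$$
The last term tends to zero in $C^\infty$ as $N\to\infty$.

**Part 2.** Since residuals are arbitrary, the functional Hessians at $(W_0,V_0)$ form the span of the Hessians of output coordinates. The output is linear in $V$. The derivative of $F_{ie}$ in $W_{ab}$ and $V_{ce}$ is $x_{ia}$ times entry $(b,c)$ of the covariance of attention row $i$. This proves necessity.

By (2), $\mathcal V$ contains $(a^\top(W-W_0)b)^m\,b^\top Vy$. For $m=1$, the Hessian has only the mixed block $a\otimes b\otimes b\otimes y$. For $m=2$, it has only the $W$-block $2(b^\top V_0y)\,aa^\top\otimes bb^\top$. These matrices span the stated space.

**Part 3.** The difference of the two losses is real-analytic. Each homogeneous part of its Taylor series at $0$ both solves $\mathcal R_1$ and vanishes on $\mathcal R_1$. By (A1), it is zero. ∎

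## Appendix C. From Identities to Backpropagation

### C.1 One Choice of Weights Suffices

**Lemma C.1.** *Suppose all output coordinates and losses solve $\mathcal C$, at all weights. Suppose that at one $\omega_*$, every $p$ with $p(0)=0$ and $p(\partial_\theta)F(X;\theta_0)=0$ for all $X$ lies in $I(\mathcal C)$. Then $\theta$ realizes $\mathcal C$ at almost every $\omega$.*

*Proof.* Fix $m$ and let $s=\dim\mathcal P_m(\mathcal C)$. Drop constant terms from all Taylor polynomials. Those of the output coordinates lie in $\mathcal P_m(\mathcal C)$, and by (A1) they span it at $\omega_*$. Choose a basis consisting of one coordinate from each of $s$ inputs, with repetitions allowed.

The determinant of these $s$ polynomials is a nonzero real-analytic function of $(\omega,X_1,\dots,X_s)$. By Fubini's theorem, for almost every $\omega$ it is nonzero at almost all inputs. The Taylor polynomial of the loss is a label-independent element of $\mathcal P_m(\mathcal C)$, plus that of $-\frac2N\sum_n\langle Y_n,F(X_n)\rangle$. It therefore ranges over all of $\mathcal P_m(\mathcal C)$. Finally, take the union of the exceptional null sets over $m$. ∎

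Call weights *trimmed* if, in the last block, $C=0$ and all heads but a designated one have $V=0$. Denote that head's matrices by $W_*,V_*$. We look for $\omega_*$ in this linear family.

### C.2 The Exponentials Are Independent

The *gates* are the following functions of the input $X$:

- $\exp(T_{ij}-T_{ii})$ for unmasked $j\ne i$, where $T$ is the logit matrix of an inner head or of the designated head;
- $\exp(z)$ for each MLP preactivation $z$ of each token in blocks $1,\dots,D-1$.

**Lemma C.2.** *For almost all trimmed weights, the entries of $X$ and the gates are algebraically independent.*

*Proof.* Let there be $g$ gates. List the $Ld$ entries of $X$ and the $g$ exponents as $u_1,\dots,u_{Ld+g}$. All vanish at $X=0$.

For a nonzero integer vector $\kappa$, we claim that $\sum_i\kappa_iu_i$ is a nonzero function of $(\omega,X)$. If $\kappa$ involves an entry of $X$, set all weights to zero. Otherwise choose a head or neuron involved in $\kappa$. Give it $W=e_1e_2^\top$ or incoming weight $e_1$, respectively, and set all other weights to zero. The surviving exponents are $x_{i1}(x_{j2}-x_{i2})$ for $j\ne i$, or $x_{i1}$. Either family is linearly independent, which proves the claim.

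There are countably many $\kappa$, so the $u_i$ are independent over $\mathbb Q$ for almost all trimmed weights. Their Jacobian has rank $Ld$. By (A5), $\mathbb C(u,e^u)$ has transcendence degree at least $2Ld+g$.

Each exponent is a rational function of $X$ and earlier gates. The field is thus generated by $2Ld+g$ elements: the entries of $X$, their exponentials, and the gates. These elements must be algebraically independent. ∎

### C.3 Backpropagation with Free Attention Matrices

In blocks $1,\dots,D-1$, replace each attention matrix by an arbitrary real matrix $A$ with unit row sums and zeros at masked positions. Replace each logistic value by an arbitrary real number, and collect these numbers in matrices $\sigma$. The forward pass becomes
$$X\leftarrow X+\sum_hA^hXV^h,\qquad X\leftarrow X+(\sigma\odot XB)\,C .$$
It no longer involves the matrices $W$. Let $\bar x_j$ be the tokens entering block $D$.

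For $c\in\mathbb R^L$ with $\sum_jc_j=0$, we backpropagate the scalar $\sum_jc_j\,\bar x_L^\top W_*\bar x_j$. The signal $G$ starts with rows
$$g_j=c_jW_*^\top\bar x_L+\delta_{jL}W_*\sum_ic_i\bar x_i. \tag{3}$$
Consider an attention sublayer with input $X$ that receives $G$. For each head, let $a_j$ be the rows of $A$, and let $S$ have rows
$$s_j=\bigl(\operatorname{diag}(a_j)-a_ja_j^\top\bigr)XVg_j .$$
This matrix is *admissible*, meaning that it has zero row sums and zeros at masked positions. The backpropagation rules are
$$\Gamma_W=X^\top SX,\qquad \Gamma_V=(AX)^\top G,$$
$$G\leftarrow G+\sum_h\bigl(A^\top GV^\top+SXW^\top+S^\top XW\bigr). \tag{4}$$
At an MLP with input $X$, put $Z=XB$ and $E=(\sigma+Z\odot\sigma\odot(1-\sigma))\odot GC^\top$. The rules are
$$\Gamma_B=X^\top E,\qquad\Gamma_C=(\sigma\odot Z)^\top G,\qquad G\leftarrow G+EB^\top .$$

Let $\theta$ consist of matrices from blocks $1,\dots,D-1$, and let $\Gamma\in\Theta$ collect the corresponding components. It is polynomial in the weights and in the *free variables* $(X,A,\sigma,c)$, and linear in $c$. At the true values of $A$ and $\sigma$, it is the true gradient of the scalar above.

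**Lemma C.3. The highest pole.** *Take trimmed weights as in Lemma C.2, with $V_*\ne0$. Let $p$ have degree $m\ge1$ and leading homogeneous part $p_m$. If $p(\partial_\theta)F(X;\theta_0)=0$ for all $X$, then $p_m(\Gamma)=0$ for all values of the free variables.*

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb R$ by $X$ and all gates except those in row $L$ of the designated head. By the chain rule, all $\theta$-derivatives of the $\bar x_j$ at $\theta_0$ have entries in $\mathbb K$.

Put $t_j=\bar x_L^\top W_*(\bar x_j-\bar x_L)$ and $c_j=e^{t_j}$, so that $c_L=1$. The last output row is
$$F_L=\bar x_L+\frac{V_*^\top\nu}{\zeta},\qquad \nu=\sum_jc_j\bar x_j,\qquad\zeta=\sum_jc_j .$$
Since $\nabla c_j=c_j\nabla t_j$, the entries of $\zeta^{m+1}p(\partial)F_L$ lie in $\mathbb K[c_1,\dots,c_{L-1}]$. Only terms in which all $m$ derivatives raise the order of the pole survive modulo $\zeta$. Hence
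$$\zeta^{m+1}p(\partial)F_L\equiv(-1)^m\,m!\;p_m\Bigl(\sum_jc_j\nabla t_j\Bigr)\,V_*^\top\nu\pmod\zeta .$$

By Lemma C.2, $c_1,\dots,c_{L-1}$ are algebraically independent over $\mathbb K$. The left side is therefore the zero polynomial. Substitute any real $c$ with $c_L=1$ and $\sum_jc_j=0$. Then $\sum_jc_j\nabla t_j=\Gamma$, and
$$p_m(\Gamma)\;V_*^\top\sum_jc_j\bar x_j=0\quad\text{over }\mathbb K. \tag{5}$$

By Lemma C.2 again, (5) remains true when the gates are replaced by arbitrary positive numbers. These substitutions cover an open set of $(X,A,\sigma)$. So (5) is a polynomial identity in the free variables.

Its second factor is a nonzero polynomial. Indeed, if all attention rows equal $e_1$ and $\sigma=0$, every token receives the same shift, and the factor equals $V_*^\top\sum_jc_jx_j$. Thus $p_m(\Gamma)=0$ whenever $c_L=1$. Homogeneity and continuity remove this normalization. ∎

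## Appendix D. The Range of the Backpropagated Gradients

### D.1 One Inner Head

**Lemma D.1.** *The set $\{X^\top SX:\ X\in\mathbb R^{L\times d},\ S\text{ admissible}\}$ is contained in $\mathcal C_L$ and has the same vanishing ideal.*

*Proof.* We have $\operatorname{rank}S\le L-1$, and the row and column spaces of $X^\top SX$ lie in the span of the tokens. This gives the inclusion.

Suppose there is no mask, and let $P\in\mathcal C_L$. Let $\mathcal U$ be the sum of its row and column spaces. Choose $\mathcal U'\subset\mathcal U$ containing the row space, with dimension at most $L-1$ and codimension at most one. Choose tokens that span $\mathcal U$ and whose differences span $\mathcal U'$. Then $P$ is a combination of the matrices $x_i(x_j-x_1)^\top$, so it has the required form.

Under a causal mask, $S$ is lower triangular. Replacing $X$ by $RX$ replaces $S$ by $R^\top SR$. It suffices to show that these matrices, with $R\mathbf 1=\mathbf 1$, fill an open set of matrices with zero row sums.

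At $R=I$ and $S_0=I-\mathbf 1e_1^\top$, the derivative is $\delta R^\top S_0+S_0\,\delta R+\delta S$. Modulo lower triangular matrices:

- $\delta R=e_i(e_j-e_i)^\top$ gives $e_ie_j^\top$ for $2\le i<j$;
- $\delta R=e_j(e_1-e_j)^\top$ gives $e_1e_j^\top$ for $j\ge2$.

The term $\delta S$ supplies the rest, so the derivative is onto. ∎

**Lemma D.2.** *Fix a block $l<D$. There are trimmed weights, with $C=0$ everywhere and $V=0$ outside blocks $l$ and $D$, and a vector $c$, for which the map $(X,(A^h)_h)\mapsto(X,(S^h)_h)$ of block $l$ has an invertible derivative at some point.*

*Proof.* Take $W_*=e_1e_1^\top$, and take $V^h=\varepsilon e_1e_1^\top$ in block $l$. The input of this block is $X$. At $\varepsilon=0$, equation (3) gives
$$g_j=\gamma_je_1,\qquad\gamma_j=c_jx_{L1}+\delta_{jL}\sum_ic_ix_{i1}.$$
Choose $X$ and $c$ so that the $x_{i1}$ are distinct and every $\gamma_j$ is nonzero.

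The matrix $S^h/\varepsilon$ is polynomial in $\varepsilon$. At $\varepsilon=0$, its row $j$ is $\gamma_j(\operatorname{diag}(a_j)-a_ja_j^\top)Xe_1$, which depends on no other attention row. Use the unmasked entries with $i\ne1$ as coordinates on both rows. At $a_j=e_1$, the derivative is diagonal with entries $\gamma_j(x_{i1}-x_{11})\ne0$. Invertibility persists for small $\varepsilon\ne0$. ∎

*Proof of Theorem 4.1.* Consider an inner head with input $X$. The network depends on its matrix $W$ only through the numbers $\langle x_i(x_j-x_i)^\top,W\rangle$ at unmasked positions. These matrices span the linear space $\{X^\top SX: S\text{ admissible}\}\subset\mathcal C_L$. By (A2), all outputs and losses solve $\mathcal C_L$.

For general trimmed weights, consider the map in Lemma D.2 with the input of block $l$ as its first output. Its Jacobian determinant is polynomial in the weights and free variables, and is nonzero by that lemma. Choose $\omega_*$ at which it is a nonzero polynomial in the free variables and Lemma C.3 applies. The pairs consisting of the head's input and its matrix $S$ then fill an open set.

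Suppose $p(0)=0$ and $p(\partial_W)F=0$ at $\omega_*$ for all inputs. Lemma C.3 gives $p_m(X^\top SX)=0$ on that open set, and hence identically. By Lemma D.1, $p_m\in I(\mathcal C_L)$. So $p-p_m$ also annihilates $F$. Induction on the degree gives $p\in I(\mathcal C_L)$, and Lemma C.1 applies.

For a last-block head, outputs and losses solve $\mathcal R_1$ by (A2). Keep its $V$ nonzero and set every other $V$ and every $C$ to zero, so that $F=X+AXV$. By (2), a polynomial without constant term that annihilates $F$ at $W_0$ also annihilates every $(a^\top(W-W_0)b)^m$ there. Its homogeneous parts therefore vanish on $\mathcal R_1$, and Lemma C.1 applies again. ∎

### D.2 All Lower Blocks Together

*Proof of Theorem 4.3.* It suffices to find trimmed weights at which $\Gamma$ has a surjective derivative in the free variables at some point. A Jacobian minor is then a nonzero polynomial, so the image of $\Gamma$ has nonempty interior for almost all trimmed weights. Lemma C.3 excludes every nonzero annihilating polynomial, and Lemma C.1 applies with $\mathcal C=\Theta$.

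**Decoupling the sublayers.** Set $C=0$ in block $D-1$. Call blocks $1,\dots,D-2$ *early*. In them, replace $V,C$ by $\varepsilon V,\varepsilon C$, and divide $\Gamma_W,\Gamma_B$ by $\varepsilon$. The resulting map is polynomial in $\varepsilon$, so it is enough to prove surjectivity at $\varepsilon=0$.

At $\varepsilon=0$, all early sublayers and block $D-1$ have input $X$. All early sublayers receive the same signal $G$, namely the one leaving block $D-1$. Neither $G$ nor the gradients of block $D-1$ depend on early weights or early free variables. Given $X$ and $G$, each early head or neuron depends only on its own variables.

The Jacobian in $(A,\sigma)$ is therefore block triangular, and we check its diagonal blocks. Every condition used below is the nonvanishing of a polynomial. Such conditions hold simultaneously at generic points once each holds somewhere.

Let $J$ be the set of the last $d$ token positions. By the assumption on $L$, each $j\in J$ can attend to the first $2d+1$ tokens. Generically, any $d$ tokens are linearly independent and any $d+1$ are affinely independent.

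**Block $D-1$.** By Lemma D.2, the derivative of $(A^h)_h\mapsto(S^h)_h$ is generically invertible. Moreover,
$$X^\top SX=\sum_jx_j(X^\top s_j)^\top .$$
For $j\in J$, the vectors $X^\top s_j$ are arbitrary and the $x_j$ form a basis. So $S\mapsto X^\top SX$ is onto.

**The signal has full rank.** Each row $g_j$ of $G$ is generically nonzero, as one sees by setting $V=0$ in block $D-1$ and using (3). We claim that $(g_j)_{j\in J}$ is generically a basis.

Since $Hk\ge d$, there are coordinate projections $\Pi_h$ of rank at most $k$ that sum to $I$. Set $W^h=t\Pi_h$ in block $D-1$. The matrices $S^h$ do not depend on $t$. By (4), the coefficient of $t^d$ in the determinant of the rows $J$ of $G$ is the corresponding determinant of
$$\sum_h\bigl(S^h+S^{h\top}\bigr)X\Pi_h .$$
At $S^h=I-\mathbf 1e_1^\top$ and $x_1=0$, these rows are $2x_j$ for $j\in J$. The coefficient is thus a nonzero polynomial in $(X,(S^h)_h)$. These variables fill an open set by Lemma D.2, which proves the claim.

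**An early head.** Fix $j\in J$ and put $u=Vg_j$. The first $2d+1$ rows of
$$\bigl[\ \mathbf 1\quad X\quad\operatorname{diag}(Xu)X\ \bigr] \tag{6}$$
generically form an invertible matrix. To see this, choose a rank-one $V$ with $u=e_1$, which is possible because $g_j\ne0$ does not depend on $V$. The matrix then evaluates the $2d+1$ linearly independent polynomials $1$, $\xi_a$ and $\xi_1\xi_a$ ($1\le a\le d$) at $2d+1$ generic points $\xi\in\mathbb R^d$.

Define
$$\mu_j=X^\top a_j,\qquad \lambda_j=X^\top\operatorname{diag}(Xu)\,a_j-\mu_j\mu_j^\top u .$$
These are the first attention moment and the second central moment applied to $u$. By (6), the derivative of $a_j\mapsto(\mu_j,\lambda_j)$ is onto $\mathbb R^{2d}$, even with the row sum fixed. We have
$$\Gamma_V=\sum_j\mu_jg_j^\top,\qquad\Gamma_W/\varepsilon=\sum_jx_j\lambda_j^\top .$$
Both $(g_j)_{j\in J}$ and $(x_j)_{j\in J}$ are bases. Varying the rows in $J$ therefore moves these two matrices arbitrarily and independently.

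**An early neuron.** Let $b$ and $v$ be its incoming and outgoing weights, and put $z_j=b^\top x_j$. Generically, $z_j\ne0$ and $v^\top g_j\ne0$ for all $j$. The derivative of its components of $(\Gamma_C,\Gamma_B/\varepsilon)$ in $\sigma_j$ is
$$\bigl(z_jg_j,\ \beta_j\,(v^\top g_j)\,x_j\bigr),\qquad\beta_j=1+z_j(1-2\sigma_j).$$
Choose $\sigma_j$ so that $\beta_j=0$ for $j\in J$ and $\beta_j\ne0$ for $j\le d$. These $2d$ vectors span $\mathbb R^{2d}$.

All diagonal blocks are onto, which completes the proof. ∎

## Appendix E. Corollaries and Remarks

We use that $\mathcal R_r\subset\mathcal C_L$ whenever $2r\le L$.

*Proof of Corollary 4.2.* A polynomial of degree at most $m$ that vanishes on $\mathcal R_m$ vanishes on every matrix with at most $m$ nonzero entries, so it is zero. Thus no identity of order at most $m$ exists when $L\ge2m$.

If $L<2m\le d$, then $P-P^\top$ has rank less than $2m$ on $\mathcal C_L$. The Pfaffian of its leading $2m\times2m$ block is a nonzero identity of order $m$.

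For $L=2$ we have $\mathcal C_2=\mathcal R_1$. For $L=3$, let $q$ be a symmetric bilinear form whose quadratic form vanishes on $\mathcal C_3$. If $a,b,c,e\in\mathbb R^d$ are linearly dependent, the span of $ab^\top$ and $ce^\top$ lies in $\mathcal C_3$. Hence $q(ab^\top,ce^\top)=0$, so this four-linear form is alternating. Conversely, an alternating four-linear form vanishes on every subspace of dimension at most three. Its quadratic form therefore vanishes on $\mathcal C_3$. ∎

*Proof of Corollary 4.4.* By approximation, we may assume that $f$ is a polynomial of degree at most $m$, with $m\ge r$. Choose labels that realize $U\mapsto f(U/\delta)$. They can be chosen to depend affinely on this polynomial, so they have size $O(\delta^{-m})$. After rescaling, the Taylor remainder has $C^r$ norm $O(\delta^{-m}\delta^{m+1})=O(\delta)$. ∎

*Proof of Corollary 5.1.* Let $W_0$ be the base value of $W$, and suppose $L\ge2k$. Expand $f$ to order $m$ at $W_0$, and regard the result as a polynomial in $W$. By (A1), it agrees on $\mathcal R_k$ with a polynomial $f_1$ of degree at most $m$ that solves $\mathcal R_k$. Then $f_1$ also solves $\mathcal C_L$. Realize $f_1(W_0+U)-f_1(W_0)$ by Theorem 4.1 and compose with the product map.

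Now suppose $L<2k$. Each summand of the loss depends on $\Xi=[W_Q\ \ W_K]$ only through $X\Xi$. By (A2), all minors of size $L+1$ of $\partial_\Xi$ annihilate it.

Consider $f(W)=\langle W_0,W-W_0\rangle^{L+1}$. Its lowest Taylor term in $\Xi$ is $\langle P,\delta\Xi\rangle^{L+1}$, where
$$P=[\,W_QW_K^\top W_K\quad W_KW_Q^\top W_Q\,].$$
Generically, $P$ has rank $2k\ge L+1$. By (A1), one of those minors fails to annihilate $f$. ∎

*Proof of Remark 5.2.* Normalization does not affect the arguments showing that outputs and losses solve the stated cones. For fixed $m$, the determinant in Lemma C.1 is continuous in $\tau\ge0$ and is somewhere nonzero at $\tau=0$. It is therefore somewhere nonzero for a small $\tau>0$.

Rescaling the residual stream by $\sqrt\tau$ turns the normalization parameter into $1$. It replaces $(W,V,B,C)$ by $(W/\tau,V,B/\sqrt\tau,\sqrt\tau C)$, which preserves the cones involved. Thus all positive values of $\tau$ are equivalent, and the proof of Lemma C.1 applies to each. ∎

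*Proof of Remark 5.3.* Let $\mathcal C$ be the relevant cone. Output gradients lie in $\mathcal C$, so outer-product Hessians lie in the space of possible Hessians.

At the weights $\omega_*$ of Appendix D, suppose a quadratic form $q$ satisfies $\sum_{i,e}q(\nabla F_{ie})=0$ for all $X$. In the notation of Lemma C.3,
$$\zeta^4\sum_{i,e}q(\nabla F_{ie})\equiv q(\nabla\zeta)\,\|V_*^\top\nu\|^2\pmod\zeta .$$
The same substitution gives $q(\Gamma)=0$, so $q\in I(\mathcal C)$ by Appendix D. The outer-product Hessians therefore span the space at $\omega_*$. The determinant argument of Lemma C.1 extends this to almost every $\omega$. ∎
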